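\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vp}{\mathbf p}
\newcommand{\vq}{\mathbf q}
\newcommand{\vr}{\mathbf r}
\newcommand{\head}[1]{\begin{center}{\large\bf #1}\end{center}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ON EXACT MINIMAX DETECTION OF GAUSSIAN STOCHASTIC SEQUENCES}

A Gaussian random signal, whose vector of intensities lies in a known set $\cE$, is to be detected in white Gaussian noise. Burnashev gave a condition under which $\cE$ may be replaced by one point with no change in the logarithmic asymptotics of the miss probability. We prove that, after a vanishingly small correction of its coefficients, this condition gives exact equality of the miss probabilities. We then find all coordinate scales in which convexity of $\cE$ guarantees such a point for signals of large effective dimension. In particular, convexity in the variables $\ln(\rho+\sigma_i^2)$ gives exact equality for $\rho\le2$, while for $\rho>2$ the loss can be exponential. The results extend to unknown covariance matrices.

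\head{\S\,1. Introduction}

{\bf 1. Simple hypotheses}. The observed vector $\mathbf y\in\mathbb R^n$ is either noise alone or a signal in noise:
$$
\mathcal H_0:\ \mathbf y=\boldsymbol\xi,\qquad \mathcal H_1:\ \mathbf y=\mathbf s+\boldsymbol\xi .
$$
All components $\xi_i\sim\mathcal N(0,1)$ and $s_i\sim\mathcal N(0,\sigma_i^2)$ are independent. Write $\PP_{\bs}$ for the law of $\mathbf y$ when the intensities are $\bs=(\sigma_1,\dots,\sigma_n)$. Fix $\bs\ne\mathbf 0$ and a false alarm probability $\alpha\in(0,1)$. The Neyman--Pearson test accepts $\mathcal H_0$ on the ellipsoid
$$
\cA_{\bs}=\Big\{\mathbf y:\sum r_iy_i^2\le x\Big\},\qquad a_i=\sigma_i^2,\qquad r_i=\frac{a_i}{1+a_i},
$$
where $x$ is chosen so that $\PP_{\mathbf 0}(\cA_{\bs})=1-\alpha$. If the true intensities are $\bl$, its miss probability is
\begin{equation}\label{F}
\beta_{\bs}(\alpha,\bl)=F(\vb),\qquad F(\vb)=F(\vb,x)=\PP\Big(\sum b_i\xi_i^2\le x\Big),\qquad b_i=r_i(1+\lambda_i^2).
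\end{equation}
In particular, the least miss probability for the alternative $\bs$ is $\beta(\alpha,\bs)=F(\va)$. Indices with $\sigma_i=0$ do not affect (\ref{F}). We drop them from $\va,\vr,\vb$ and from all sums involving these vectors.

Let $u_0$ maximize $g(u)=\frac12[\sum\ln(1+ua_i)-ux]$ over $u\ge0$, and put
$$
p_i^0=\frac{u_0a_i}{1+u_0a_i},\qquad V=V(\alpha,\bs)=\sum(p_i^0)^2,\qquad B=B(\bs)=2\sum r_i^2 .
$$
Then $\sum p_i^0=u_0x$ and $2g(u_0)=\sum[-\ln(1-p_i^0)-p_i^0]$. Together with the Chernoff bound, this gives
\begin{equation}\label{Vg}
V\le4g(u_0)\le4|\ln\beta(\alpha,\bs)|.
\end{equation}
The number $V$ is the effective dimension of the signal. Typically both $V$ and $B$ are of order $n$.

{\bf 2. Composite alternative}. Suppose now that the intensities are only known to lie in a closed set $\cE\subset\mathbb R^n_+$. We exclude the trivial case $\mathbf 0\in\cE$. The minimax miss probability satisfies
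\begin{equation}\label{lower}
\beta(\alpha,\cE)=\inf_{\cA:\,\PP_{\mathbf 0}(\cA)\ge1-\alpha}\ \sup_{\bl\in\cE}\PP_{\bl}(\cA)\ \ge\ \sup_{\bl\in\cE}\beta(\alpha,\bl).
\end{equation}
Burnashev \cite{B17} asked when there is a point $\bs\in\cE$ with
\begin{equation}\label{exact}
\beta(\alpha,\cE)=\beta(\alpha,\bs),
\end{equation}
or at least with
\begin{equation}\label{asym}
\ln\beta(\alpha,\cE)=(1+o(1))\ln\beta(\alpha,\bs),\qquad \beta(\alpha,\bs)\to0 .
\end{equation}
He obtained (\ref{exact}) in special cases: when $\bs$ is the coordinatewise least element of $\cE$, and under conditions on geometric means, as for the set $\prod(1+\lambda_i^2)\ge(1+s)^n$. His general result \cite[Proposition 3]{B17} concerns (\ref{asym}), which holds if
\begin{equation}\label{old}
\Delta(u_0,\bl)=o(g(u_0))\ \text{ on }\cE,\qquad\text{where }\ \Delta(u,\bl)=\sum\ln\frac{1+ub_i}{1+ua_i}.
\end{equation}

For stationary signals and fixed $\alpha$, the analogue of $\Delta(1,\bl)\ge0$ is the dominance condition of Zhang and Poor \cite{ZP}. It was carried over to general covariance matrices and means in \cite{B21,B22}. These papers compare error exponents. Among finite-sample results, \cite{JN} gives upper bounds for the errors of quadratic detectors. The paper \cite{VE} gives bounds for classes closed under mixing, and an exact reduction under a stochastic ordering assumption, which is verified there for one-parameter exponential families.

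Our aim is to obtain the exact equality (\ref{exact}) under a condition of the type (\ref{old}). We show in \S\,2 that, once $V$ exceeds an absolute constant, (\ref{exact}) follows from
\begin{equation}\label{new}
\sum w_i\ln\frac{1+\kappa_0b_i}{1+\kappa_0a_i}\ge0\ \text{ on }\cE,\qquad
\frac{\kappa_0}{u_0}=1+O\Big(\frac{\ln V}{V}\Big),\quad w_i=1+O\Big(\frac{\ln V}{V}\Big).
\end{equation}
The weights $w_i$ are explicit and depend only on $\alpha$ and $\bs$. No bounds on the intensities are required. We also recover the conclusion (\ref{asym}) from (\ref{old}), in a sharper form.

For shifts of a Gaussian measure, such questions are handled by convexity \cite{B79}, and \cite[Remark 2]{B17} notes the lack of a counterpart for variances. In \S\,3 we supply one. Every set that is convex in the variables $\ln(1+\lambda_i^2)$ has a point satisfying (\ref{exact}), for all $n$ and $\alpha$. For $\alpha\le0.49$ and large $V$, the same is true in the variables $\ln(2+\lambda_i^2)$, and in any scale $\varphi(\lambda_i^2)$ obeying one elementary inequality. For these sets we give a necessary and sufficient condition for (\ref{exact}). In \S\,4 we show that in every other scale even (\ref{asym}) can fail. Covariance matrices are treated in \S\,5 and examples in \S\,6. The Appendix contains the density estimates used in \S\,2.

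Throughout, $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants, which may change from line to line. We do not compute their values.

\head{\S\,2. Exact equality for an arbitrary set $\cE$}

{\bf 1. The comparison inequality}. Put $m_i=\EE\big[\xi_i^2\,\big|\sum a_j\xi_j^2\le x\big]$. The value $F(\vb)$ is the mass of a fixed ball under the Gaussian law with variances $b_i$. Differentiating the density of this law gives
\begin{equation}\label{grad}
\frac{\partial\ln F}{\partial b_i}(\va)=-\frac{1-m_i}{2a_i}.
\end{equation}
In particular, $m_i\le1$. Call a number $\kappa\in(0,\infty]$ {\it admissible} if for all vectors $\vb$ with positive coordinates
\begin{equation}\label{main}
2\ln\frac{F(\vb)}{F(\va)}\le-\sum w_i(\kappa)\ln\frac{\kappa^{-1}+b_i}{\kappa^{-1}+a_i},\qquad
w_i(\kappa)=(1-m_i)\Big(1+\frac1{\kappa a_i}\Big).
\end{equation}
Both sides vanish at $\vb=\va$, so their gradients must agree there. By (\ref{grad}), an inequality of this form can therefore hold only with the weights $w_i(\kappa)$.

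Pr\'ekopa's theorem \cite{Pr} states that integrating a log-concave function over some of its variables gives a log-concave function. The variables $\zeta_i=\ln\xi_i^2$ have a log-concave density, proportional to $\exp(\zeta/2-e^\zeta/2)$, and the set $\{(\mathbf t,\boldsymbol\zeta):\sum e^{t_i+\zeta_i}\le x\}$ is convex. Hence $\ln F$ is concave in the variables $\ln b_i$, and $\kappa=\infty$ is admissible. This concavity is known; see \cite{Yu} for related comparisons and \cite{CFM} for a more general theorem. Pr\'ekopa's theorem also shows that $\ln F(\va,x')$ is concave in $x'$.

To reach (\ref{new}) we have to lower $\kappa$ from $\infty$ almost to $u_0$.

{\bf 2. Change of measure}. For $\vq\in[0,1]^n$ put
$$
Y_{\vq}=\frac12\sum q_i(\xi_i^2-1),\qquad h(\vq,z)=\EE\big[e^{Y_{\vq}-z};\,Y_{\vq}\le z\big]\le1 .
$$
Take $u>0$ and make the usual exponential change of measure \cite{BR}, under which $\xi_i$ has variance $(1+ub_i)^{-1}$. For every real $x'$ it gives
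\begin{equation}\label{tilt}
F(\vb,x')=e^{ux'/2}\prod(1-q_i)^{1/2}\;h\Big(\vq,\frac{ux'-\sum q_i}{2}\Big),\qquad q_i=\frac{ub_i}{1+ub_i}.
\end{equation}
Condition (\ref{old}) comes from discarding the factor $h$. We keep this factor and control it by the following lemma, which is proved in the Appendix.

\begin{lemma}\label{L1}
There is an absolute constant $N_0$ such that the following holds for all $n$ and all $\vp\in(0,1)^n$, with $N=|\vp|$.

{\rm1)} $h(\vp,z)\le C/(1+N)$ for all $z$, and $h(\vp,0)\ge c/(1+N)$.

{\rm2)} If $N\ge N_0$, then $|\partial_z\ln h(\vp,0)|\le C/N^2$.

{\rm3)} Let $N\ge N_0$, let $z_*$ maximize $h(\vp,\cdot)$, and put $\varepsilon=CN^{-2}\ln N$. There are numbers $\gamma_i$ with $|\gamma_i|\le\varepsilon$ such that for all $\vq\in(0,1)^n$ and all $z$
$$
2\ln\frac{h(\vq,z)}{h(\vp,z_*)}\le\sum\big[\gamma_i(q_i-p_i)+\varepsilon(q_i-p_i)^2\big].
$$
\end{lemma}

{\bf 3. Finite values of $\kappa$}. Let $V\ge V_0$, where $V_0$ is a large absolute constant. In place of $u_0$ we use the exact logarithmic slope
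$$
u=2\,\partial_x\ln F(\va,x),\qquad p_i=\frac{ua_i}{1+ua_i}.
$$
Write (\ref{tilt}) for the vector $\va$ and the parameter $u_0$, and differentiate at $x'=x$. By part 2 of Lemma \ref{L1},
\begin{equation}\label{uu}
|u/u_0-1|=|\partial_z\ln h(\vp^0,0)|\le C/V .
\end{equation}
Each ratio $p_i/p_i^0$ lies between $1$ and $u/u_0$, so $V/2\le|\vp|^2\le2V$. Concavity of $\ln F(\va,\cdot)$ gives
\begin{equation}\label{slope}
F(\va,x')\le F(\va,x)\,e^{u(x'-x)/2},\qquad x'\in\mathbb R .
\end{equation}
By (\ref{tilt}), this says precisely that $z_*=(ux-\sum p_i)/2$ maximizes $h(\vp,\cdot)$. So part 3 of Lemma \ref{L1} applies, with $\varepsilon\le C\ln V/V\le1/16$. Combined with (\ref{tilt}), it yields
\begin{equation}\label{fi}
2\ln\frac{F(\vb)}{F(\va)}\le-\sum f_i(q_i),\qquad f_i(q)=\ln\frac{1-p_i}{1-q}-\gamma_i(q-p_i)-\varepsilon(q-p_i)^2 .
\end{equation}

The last two terms of $f_i$ can be absorbed by a slight increase of $u$. Let $\kappa=u(1+\eta)$ with $\eta\ge10\varepsilon$. Then $\ln(1+\kappa b_i)=\psi(q_i)$, where $\psi(q)=\ln\frac{1+\eta q}{1-q}$ is increasing. For $0<q<1$,
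$$
\frac{f_i'(q)}{\psi'(q)}=\frac{1+\eta q}{1+\eta}\,J_i(q),\qquad J_i(q)=1-(1-q)[\gamma_i+2\varepsilon(q-p_i)].
$$
We have $|J_i-1|\le3\varepsilon$ and $|J_i'|\le5\varepsilon$. Since $\varepsilon\le1/16$,
$$
\frac{d}{dq}\ln\frac{f_i'(q)}{\psi'(q)}\ge\frac{\eta}{1+\eta}-\frac{5\varepsilon}{1-3\varepsilon}\ge0 .
$$
Thus $f_i$ is a convex function of $\psi$, and it lies above its tangent at $q=p_i$:
$$
f_i(q_i)\ge\widetilde w_i\ln\frac{1+\kappa b_i}{1+\kappa a_i},\qquad \widetilde w_i=\frac{1+\eta p_i}{1+\eta}J_i(p_i),\qquad|\widetilde w_i-1|\le\eta+3\varepsilon .
$$
Substituting in (\ref{fi}), we get (\ref{main}) with the weights $\widetilde w_i$. As noted after (\ref{main}), this forces $\widetilde w_i=w_i(\kappa)$. In view of (\ref{uu}), for a large enough absolute constant $C_0$, every
\begin{equation}\label{k0}
\kappa\ge\kappa_0=u_0\Big(1+C_0\frac{\ln V}{V}\Big)
\end{equation}
is admissible, and $|w_i(\kappa_0)-1|\le C\ln V/V$.

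On the other hand, no $\kappa<u$ is admissible. Multiplying the $\chi^2_1$ density by its argument gives the $\chi^2_3$ density. Hence $m_iF(\va,x)=\EE F(\va,x-a_i\chi^2_2)$, and (\ref{slope}) implies $m_i\le(1+ua_i)^{-1}$. For $\kappa<u$ this gives $w_i(\kappa)>1$. But when $b_i\to\infty$ with the other coordinates fixed, $b_i^{1/2}F(\vb)$ stays bounded away from zero, which contradicts (\ref{main}).

{\bf 4. The value $\kappa=1$}. Suppose that $V\ge V_0$ and $\kappa_0>1$. We show that $\alpha$ is then at least about $1/2$. By the Berry--Esseen inequality \cite{Pe}, for $\vq\in(0,1)^n$ the distribution function of $\sqrt2\,Y_{\vq}/|\vq|$ is within $C/|\vq|$ of the standard normal one.

If $u_0\ge1$, then $u_0r_i\ge p_i^0$. Therefore
$$
\alpha=\PP\Big(\sum u_0r_i\xi_i^2>\sum p_i^0\Big)\ge\PP(Y_{\vp^0}>0)\ge\frac12-\frac C{\sqrt V}.
$$
If $u_0<1$, then $r_i\ge p_i^0$, so $|\vr|\ge\sqrt V$. Since $\kappa_0>1$,
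$$
x-\sum r_i=\frac{1-u_0}{u_0}\sum p_i^0r_i\le C_0\frac{\ln V}{\sqrt V}\,|\vr| ,
$$
and hence $\alpha\ge1/2-C\ln V/\sqrt V$. After enlarging $V_0$, both cases give $\alpha>0.49$. Any number below $1/2$ could replace $0.49$ here.

The assumption $V\ge V_0$ can be checked through $B$. Let $l=\ln(1/\alpha)$. By \cite[Lemma 1]{LM},
$$
\PP\Big(\sum r_i(\xi_i^2-1)\ge2|\vr|\sqrt l+2l\max r_i\Big)\le e^{-l}.
$$
If $B=2|\vr|^2\ge50\,l$, it follows that $x\le\sum r_i+|\vr|^2/2\le\sum a_i/(1+a_i/2)$. Thus $g'(1/2)\ge0$, so that $u_0\ge1/2$, $p_i^0\ge r_i/2$ and $V\ge B/8$.

We have proved the following statement.

\begin{proposition}\label{P1}
There are absolute constants $V_0,C_0,C_1$ such that for all $n$, $\alpha$ and $\bs\ne\mathbf0$:

{\rm1)} The value $\kappa=\infty$ is admissible.

{\rm2)} If $V\ge V_0$, then every $\kappa$ satisfying {\rm(\ref{k0})} is admissible, and $|w_i(\kappa_0)-1|\le C\ln V/V$. No $\kappa<u_0(1-C/V)$ is then admissible.

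{\rm3)} The value $\kappa=1$ is admissible if
\begin{equation}\label{reg}
\alpha\le0.49,\qquad V(\alpha,\bs)\ge V_0 .
\end{equation}
In particular, this is so if $\alpha\le0.49$ and $B(\bs)\ge C_1\ln(1/\alpha)$.
\end{proposition}

{\bf 5. Replacing $\cE$ by a point}. For $\bs\in\cE$ we have
$$
\beta(\alpha,\bs)\le\beta(\alpha,\cE)\le\sup_{\bl\in\cE}\beta_{\bs}(\alpha,\bl),
$$
and (\ref{main}) bounds the right-hand side.

The uncorrected sum $\Delta(u_0,\bl)$ also gives a bound, whatever the value of $V$. If $u_0>0$, then (\ref{tilt}) with the parameter $u_0$ and part 1 of Lemma \ref{L1} show that
$$
\frac{\beta_{\bs}(\alpha,\bl)}{\beta(\alpha,\bs)}\le C\,\frac{1+|\vp^0|}{1+|\vq|}\,e^{-\Delta(u_0,\bl)/2}.
$$
Here $b_i\ge r_i$, and so $p_i^0/q_i\le1+a_i/(1+u_0a_i)$. The fraction on the right is therefore at most
$$
\Theta=1+\min\big\{1/u_0,\ \max\sigma_i^2,\ \sqrt V\big\}.
$$
We arrive at the main result for arbitrary sets.

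\begin{proposition}\label{P2}
Let $\bs\in\cE$ and $\delta\ge0$.

{\rm1)} Let $\kappa$ be admissible (for example, $\kappa=\kappa_0$ when $V\ge V_0$), and suppose that
$$
\sum w_i(\kappa)\ln\left[1+\frac{\sigma_i^2(\lambda_i^2-\sigma_i^2)}{(1+\sigma_i^2)(\kappa^{-1}+\sigma_i^2)}\right]\ge-\delta\qquad\text{for all }\bl\in\cE .
$$
Then $\beta(\alpha,\bs)\le\beta(\alpha,\cE)\le e^{\delta/2}\beta(\alpha,\bs)$. For $\delta=0$ the exact equality {\rm(\ref{exact})} holds, and the test $\cA_{\bs}$ is minimax.

{\rm2)} If $u_0>0$ and $\Delta(u_0,\bl)\ge-\delta$ for all $\bl\in\cE$, then $\beta(\alpha,\cE)\le C\Theta e^{\delta/2}\beta(\alpha,\bs)$.
\end{proposition}

{\it Remark} 1. By (\ref{Vg}), $\ln\Theta=o(|\ln\beta(\alpha,\bs)|)$. So part 2 contains the implication (\ref{old})$\Rightarrow$(\ref{asym}) of \cite{B17}. It does not need the restriction on $\max\sigma_i/\min\sigma_i$ used for the lower bounds there. If $B\ge50\ln(1/\alpha)$, then $\Theta\le3$.

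\head{\S\,3. Exact equality for convex sets}

{\bf 1. Scales}. A {\it scale} is a continuously differentiable function $\varphi$ on $[0,\infty)$ with $\varphi'>0$. Call $\cE$ {\it $\varphi$-convex} if the set of vectors $(\varphi(\lambda_1^2),\dots,\varphi(\lambda_n^2))$, $\bl\in\cE$, is convex. The scales of interest are those for which
\begin{equation}\label{Phi}
\ln\left[1+\frac{s(t-s)}{(1+s)^2}\right]\ge\frac{s}{(1+s)^2}\cdot\frac{\varphi(t)-\varphi(s)}{\varphi'(s)}\qquad\text{for all }s>0,\ t\ge0 .
\end{equation}
The left-hand side equals $\ln\frac{2+1/s+t}{2+1/s+s}$. Viewed as a function of $\varphi(t)$, it has the right-hand side as its tangent at $t=s$. For $\varphi_\rho(t)=\ln(\rho+t)$, $\rho>0$, this function is convex when $\rho\le2+1/s$, and strictly concave otherwise. Hence {\it $\varphi_\rho$ satisfies {\rm(\ref{Phi})} if and only if $\rho\le2$}.

Introduce the function
$$
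L(\bl)=\sum\frac{1-m_i}{1+a_i}\cdot\frac{\varphi(\lambda_i^2)-\varphi(a_i)}{\varphi'(a_i)},
$$
which is affine in the scale $\varphi$. Consider two cases:

(I) $\varphi(t)=\ln(1+t)$, with arbitrary $n$, $\alpha$ and $\bs$;

(II) $\varphi$ satisfies (\ref{Phi}), and $\alpha,\bs$ satisfy (\ref{reg}).

\noindent In case (I) apply (\ref{main}) with $\kappa=\infty$. In case (II) apply it with $\kappa=1$, and use (\ref{Phi}) with $s=a_i$, $t=\lambda_i^2$ in each term. In both cases
\begin{equation}\label{tang}
\beta_{\bs}(\alpha,\bl)\le\beta(\alpha,\bs)\,e^{-L(\bl)/2},\qquad\bl\in\mathbb R_+^n .
\end{equation}
So $L\ge0$ on $\cE$ is sufficient for (\ref{exact}).

{\bf 2. The least favorable point}. For the converse we use a first-order argument, which is the ``regular pair'' idea of Verd\'u and Poor \cite{VP}. With \S\,5 in mind, we state it for covariance matrices.

\begin{lemma}\label{L2}
Let $S(\theta)$, $0\le\theta\le1$, be a continuously differentiable curve of nonnegative definite matrices with $S(0)\ne0$. Let $Q_\theta=\mathcal N(0,I+S(\theta))$, and let $\cA_\theta$ be the Neyman--Pearson acceptance region of level $\alpha$ against $Q_\theta$. Then $Q_\theta(\cA_\theta)=Q_\theta(\cA_0)+o(\theta)$ as $\theta\downarrow0$.
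\end{lemma}

\begin{proof}
The densities satisfy $f_\theta=f_0+\theta\dot f+o(\theta)$ in $L^1$. By optimality of $\cA_\theta$,
$$
0\le Q_\theta(\cA_0)-Q_\theta(\cA_\theta)=[Q_0(\cA_0)-Q_0(\cA_\theta)]+\theta\int\dot f\,(1_{\cA_0}-1_{\cA_\theta})\,d\mathbf y+o(\theta).
$$
The bracket is nonpositive, by optimality of $\cA_0$. The matrix $I-(I+S(\theta))^{-1}$ and the threshold that define $\cA_\theta$ are continuous at $\theta=0$. Hence $1_{\cA_\theta}\to1_{\cA_0}$ almost everywhere, and the integral tends to zero.
\end{proof}

Let $\cE$ be $\varphi$-convex, and let $\bs$ be a local maximum point of $\beta(\alpha,\cdot)$ on $\cE$. Join $\bs$ to any $\bl\in\cE$ by the path $\bl(\theta)\in\cE$ that is linear in the scale $\varphi$. Lemma \ref{L2} and (\ref{grad}) give
$$
0\ge\frac{d}{d\theta}\ln\beta(\alpha,\bl(\theta))\Big|_{\theta=0+}=\frac{d}{d\theta}\ln\beta_{\bs}(\alpha,\bl(\theta))\Big|_{\theta=0+}=-\frac{L(\bl)}2 .
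$$
So $L\ge0$ on $\cE$. In turn, (\ref{exact}) and (\ref{lower}) imply that $\bs$ is a maximum point.

Finally, a maximum point exists. Indeed, $\beta(\alpha,\bl)$ is continuous, because $\PP_{\bl}$ is continuous in total variation. It also tends to zero as $|\bl|\to\infty$, as a test based on one coordinate shows. This proves

\begin{proposition}\label{P3}
Let $\cE$ be closed and $\varphi$-convex, and let $\bs\in\cE$. In each of the cases {\rm(I)} and {\rm(II)} the following are equivalent:

{\rm a)} $\beta(\alpha,\cE)=\beta(\alpha,\bs)$;

{\rm b)} $\bs$ is a local maximum point of $\beta(\alpha,\cdot)$ on $\cE$;

{\rm c)} $L(\bl)\ge0$ for all $\bl\in\cE$.

\noindent When they hold, the test $\cA_{\bs}$ is minimax. In particular,
$$
\beta(\alpha,\cE)=\max_{\bl\in\cE}\beta(\alpha,\bl)
$$
for all $n$ and $\alpha$ if $\varphi(t)=\ln(1+t)$. The same equality holds for every scale satisfying {\rm(\ref{Phi})}, provided that $\alpha\le0.49$ and $B(\bl)\ge C_1\ln(1/\alpha)$ on $\cE$.
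\end{proposition}

\head{\S\,4. Necessity of the condition (\ref{Phi})}

{\bf 1. Reduction to one block}. Fix $\alpha$. Let $Q$ be a law with a positive density, and let $Z=\ln(d\PP_{\mathbf0}/dQ)$ have mean $K$ and variance $W$ under $\PP_{\mathbf0}$. We use the standard bounds behind Stein's lemma. The least miss probability against $Q$ satisfies
\begin{equation}\label{stein}
\frac{1-\alpha}2\,e^{-K-\sqrt{2W/(1-\alpha)}}\le\beta(\alpha,Q)\le e^{-K+\sqrt{W/\alpha}} .
\end{equation}
Indeed, by Chebyshev's inequality the region $\{Z\ge K-\sqrt{W/\alpha}\}$ has level at most $\alpha$. Also, every acceptance region of level $\alpha$ meets $\{Z\le K+\sqrt{2W/(1-\alpha)}\}$ in a set of $\PP_{\mathbf0}$-measure at least $(1-\alpha)/2$. For $Q=\PP_{\bl}$ we have $W\le n/2$ and
$$
K=\sum_{i=1}^n d(\lambda_i^2),\qquad d(t)=\frac12\Big[\ln(1+t)-\frac t{1+t}\Big],\qquad d'(t)=\frac t{2(1+t)^2}.
$$

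Take numbers $t_1,\dots,t_M\ge0$, not all equal. For $n=kM$ define the compact $\varphi$-convex set
$$
\cE_n=\Big\{\bl:\ \min t_j\le\lambda_i^2\le\max t_j,\quad\sum_{i=1}^n\varphi(\lambda_i^2)=k\sum_{j=1}^M\varphi(t_j)\Big\}.
$$
On $\cE_n$ a fixed fraction of the coordinates is bounded away from zero, so $B(\bl)$ is of order $n$.

Let $Q_M$ be the law of $M$ observations whose squared intensities are a uniformly random permutation of $t_1,\dots,t_M$. Let $K_M$ be the corresponding value of $K$. The product $Q_M^{\otimes k}$ is a mixture of the laws $\PP_{\bl}$, $\bl\in\cE_n$. So (\ref{stein}) gives $\ln\beta(\alpha,\cE_n)\ge-kK_M-O(\sqrt n)$. Suppose that for some number $d_*$
\begin{equation}\label{goal}
\sum_{i=1}^n d(\lambda_i^2)\ge nd_*\ \text{ on }\cE_n,\qquad K_M<Md_* .
\end{equation}
Then, by (\ref{stein}) again, $\beta(\alpha,\cE_n)$ is exponentially larger than every $\beta(\alpha,\bl)$, $\bl\in\cE_n$.

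{\bf 2. Choice of the block}. Assume that (\ref{Phi}) fails. We construct a block satisfying (\ref{goal}).

Suppose first that $d\circ\varphi^{-1}$ is not convex. Then there are $t_1<t_2$ such that its graph over $[\varphi(t_1),\varphi(t_2)]$ lies on or above the chord. Take $M=2$ and $d_*=[d(t_1)+d(t_2)]/2$. The first part of (\ref{goal}) follows from the chord bound. The second follows from strict concavity of the logarithm, since $Q_2$ is the average of two different laws, each with $K=2d_*$.

Suppose now that $d\circ\varphi^{-1}$ is convex. Choose $s,t$ violating (\ref{Phi}), and denote its left- and right-hand sides by $\ell$ and $\tau$, so that $\ell<\tau$. For large $M$ take $t_1=t$ and $t_2=\dots=t_M=s_M$, where
$$
\varphi(t)+(M-1)\varphi(s_M)=M\varphi(s).
$$
Jensen's inequality gives the first part of (\ref{goal}) with $d_*=d(s)$. Also, $M(s_M-s)\to-[\varphi(t)-\varphi(s)]/\varphi'(s)$, and hence $Md(s_M)=Md(s)-\tau/2+o(1)$.

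Let $\pi_t$ be the density of $\mathcal N(0,1+t)$. Direct calculation gives
$$
K_M=Md(s_M)-\EE\ln\frac1M\sum_{j=1}^M\frac{\pi_t(\xi_j)}{\pi_{s_M}(\xi_j)},\qquad \EE\frac{\pi_t(\xi_1)}{\pi_s(\xi_1)}=e^{-\ell/2}.
$$
Fix $0<\eta<s$ and put $\Lambda_j=\inf_{|s'-s|\le\eta}\pi_t(\xi_j)/\pi_{s'}(\xi_j)$. For large $M$ the ratios in the sum are at least $\Lambda_j$. Both $\Lambda_j$ and $\ln\Lambda_j$ are integrable. Apply the strong law of large numbers and Fatou's lemma to the nonnegative variables $\ln(M^{-1}\sum\Lambda_j)-M^{-1}\sum\ln\Lambda_j$. This gives
$$
\liminf_{M\to\infty}\EE\ln\frac1M\sum_{j=1}^M\Lambda_j\ge\ln\EE\Lambda_1 .
$$
As $\eta\downarrow0$, the right-hand side tends to $-\ell/2$ by monotone convergence. Therefore $K_M\le Md(s)+(\ell-\tau)/2+o(1)$, and (\ref{goal}) holds for large $M$. We obtain a converse to Proposition \ref{P3}.

\begin{proposition}\label{P4}
Let the scale $\varphi$ violate {\rm(\ref{Phi})}, for example $\varphi(t)=\ln(\rho+t)$ with $\rho>2$. Then there are $c_\varphi>0$, an integer $M$, and compact $\varphi$-convex sets $\cE_n$, $n=M,2M,\dots$, with the following properties. The intensities are uniformly bounded, $B(\bl)\ge c_\varphi n$ on $\cE_n$, and for each $\alpha\in(0,1)$ and all large $n$
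$$
\beta(\alpha,\cE_n)\ge e^{c_\varphi n}\max_{\bl\in\cE_n}\beta(\alpha,\bl).
$$
\end{proposition}

{\it Remark} 2. In \cite[Theorem 1]{B21} the condition $\Delta(1,\bl)\ge-o(n)$ is also stated to be necessary for equality of the exponents. We have not used this, since it fails when arbitrary tests are allowed. Let $\bs=(1,\dots,1,0,\dots,0)$ and $\bl=(0,\dots,0,1,\dots,1)$, each with $n/2$ ones. Then $\Delta(1,\bl)=-\frac n2\ln\frac43$. But intersecting the two optimal regions of level $\alpha/2$ gives $\beta(\alpha,\{\bs,\bl\})\le\beta(\alpha/2,\bs)$, so (\ref{asym}) holds by (\ref{stein}).

\head{\S\,5. Unknown covariance matrices}

{\bf 1. The comparison inequality}. Let now $\mathbf s\sim\mathcal N(0,S)$, where $S$ belongs to a closed set $\mathcal S$ of nonzero nonnegative definite matrices. These need not commute. We keep the notation for miss probabilities.

Fix $S_0\in\mathcal S$. After a rotation, $S_0$ is diagonal, with nonzero entries $a_1\ge\dots\ge a_k$ in the first $k$ places. The quantities $r_i$, $V$, $w_i$ refer to this vector $\va$. Write $[X]_j$ for the upper left $j\times j$ block of $X$, and put
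$$
R={\rm diag}(r_1,\dots,r_k),\qquad G(S)=R^{1/2}[I+S]_kR^{1/2}.
$$
The test designed for $S_0$ has miss probability $\beta_{S_0}(\alpha,S)=F(\vb)$, where $b_1\ge\dots\ge b_k$ are the eigenvalues of $G(S)$.

Let $\kappa$ be admissible and $w_i=w_i(\kappa)$. Apply (\ref{main}) to the vector obtained from $\va$ by exchanging two coordinates. The left-hand side is zero, so $a_i>a_j$ implies $w_i\ge w_j$. Equal $a_i$ have equal weights by symmetry. Thus $w_1\ge\dots\ge w_k\ge w_{k+1}:=0$. By Cauchy's interlacing theorem,
$$
\prod_{i\le j}(\kappa^{-1}+b_i)\ge\det[\kappa^{-1}I+G(S)]_j .
$$
Summation by parts in (\ref{main}) now gives, for every symmetric $S$ with $I+S>0$,
\begin{equation}\label{mat}
2\ln\frac{\beta_{S_0}(\alpha,S)}{\beta(\alpha,S_0)}\le-\Psi(S),\qquad
\Psi(S)=\sum_{j=1}^k(w_j-w_{j+1})\ln\frac{\det[\kappa^{-1}I+G(S)]_j}{\det[\kappa^{-1}I+G(S_0)]_j}.
\end{equation}

{\bf 2. Convex sets}. Given $S_0,S_1$ and $\rho>0$, put $X_i=\rho I+S_i$ and
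$$
X(\theta)=X_0^{1/2}\big(X_0^{-1/2}X_1X_0^{-1/2}\big)^{\theta}X_0^{1/2},\qquad S(\theta)=X(\theta)-\rho I .
$$
Call $\mathcal S$ {\it $\rho$-convex} if it contains $S(\theta)$, $0\le\theta\le1$, whenever it contains $S_0$ and $S_1$. This is geodesic convexity of the set $\rho I+\mathcal S$. For diagonal matrices it is $\varphi_\rho$-convexity.

If $\rho\le1$, take $\kappa=\infty$. If $1<\rho\le2$, assume (\ref{reg}) and take $\kappa=1$. In the decomposition
$$
\kappa^{-1}I+G(S(\theta))=\big(\kappa^{-1}I-(\rho-1)R\big)+R^{1/2}[X(\theta)]_kR^{1/2}
$$
the first term is then nonnegative definite. Hence each upper left block has the form $\sum_le^{\mu_l\theta}\mathbf v_l\mathbf v_l^T$, with $\mu_l$ and $\mathbf v_l$ independent of $\theta$. By the Cauchy--Binet formula, its determinant is a nonnegative combination of exponentials of $\theta$, and so is log-convex. (Such geodesic convexity of log-determinants is familiar in covariance estimation \cite{Wi}.) Thus $\Psi(S(\theta))$ is convex in $\theta$ and vanishes at $\theta=0$.

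Inequality (\ref{mat}) holds for $S(\theta)$ on both sides of $\theta=0$, with equality at $\theta=0$. So its two sides have the same derivative there. Let $\mathcal S$ be $\rho$-convex, $S_1\in\mathcal S$, and let $S_0$ be a local maximum point of $\beta(\alpha,\cdot)$ on $\mathcal S$. By Lemma \ref{L2} this common derivative is nonpositive. Convexity then gives $\Psi(S_1)\ge0$. We have proved

\begin{proposition}\label{P5}
{\rm1)} If $\kappa$ is admissible for $S_0\in\mathcal S$ and $\Psi\ge-\delta$ on $\mathcal S$, then $\beta(\alpha,S_0)\le\beta(\alpha,\mathcal S)\le e^{\delta/2}\beta(\alpha,S_0)$.

{\rm2)} Let $\mathcal S$ be $\rho$-convex, and let $S_0$ be a local maximum point of $\beta(\alpha,\cdot)$ on $\mathcal S$. If $\rho\le1$, or if $\rho\le2$ and {\rm(\ref{reg})} holds at $S_0$, then $\beta(\alpha,\mathcal S)=\beta(\alpha,S_0)$.
\end{proposition}

A maximum point exists as in \S\,3. By Proposition \ref{P4}, the bound $\rho\le2$ cannot be relaxed.

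\head{\S\,6. Two examples}

{\bf Example 1}. For $s,\rho>0$ let
$$
\mathcal S_\rho=\{S\ge0:\ \det(\rho I+S)\ge(\rho+s)^n\},\qquad S_0=sI .
$$
By Jensen's inequality these sets increase with $\rho$. The diagonal part of $\mathcal S_1$ is the set in \cite[Example 1]{B17}. The set with $\rho=2+1/s$ is the finite-dimensional form of \cite[formula (8)]{ZP}, for which the error exponents were shown to be equal.

Here all weights are equal, and for $\kappa=1$
$$
\Psi(S)=w_1\ln\frac{\det((2+1/s)I+S)}{(2+1/s+s)^n}.
$$
Let $\alpha\le0.49$ and $2ns^2/(1+s)^2\ge C_1\ln(1/\alpha)$. Then Propositions \ref{P1} and \ref{P5} give
$$
\beta(\alpha,\mathcal S_\rho)=\beta(\alpha,sI)\qquad\text{for all }\rho\le2+1/s .
$$
So the energy detector, which compares $|\mathbf y|^2$ with a threshold, is exactly minimax on these sets.

This range of $\rho$ is sharp. Let $\rho>2+1/s$. Take the diagonal matrix on the boundary of $\mathcal S_\rho$ that has $n-1$ entries equal to $s-\eta$. For this matrix, as $n\to\infty$,
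$$
\frac Kn\to d(s-\eta)+\frac12\ln\frac{\rho+s}{\rho+s-\eta}=d(s)-\frac\eta2\left[\frac1{2+1/s+s}-\frac1{\rho+s}\right]+O(\eta^2).
$$
For small $\eta>0$ the limit is less than $d(s)$. By (\ref{stein}), even (\ref{asym}) then fails at $sI$.

{\bf Example 2}. The lower bound on $V$ cannot be omitted in case (II). Let $n=2$ and $\alpha>e^{-2}$, and consider the $\varphi_2$-convex set
$$
\cE=\{\bl:\ 2+\lambda_1^2=Me^{\theta},\ \ 2+\lambda_2^2=Me^{-\theta},\ \ |\theta|\le1\}.
$$
As $M\to\infty$, the ellipses $\cA_{\bl}$ converge to the disc $|\mathbf y|^2\le x_0=2\ln(1/\alpha)$. This disc has the least area among regions of level $\alpha$. Expand the density of $\PP_{\bl}$ in powers of $1/M$. Integrating over the disc gives an upper bound for $\beta(\alpha,\bl)$, and integrating over $\cA_{\bl}$, with the area bound, gives a matching lower bound. Uniformly in $\theta$,
$$
\beta(\alpha,\bl)=\frac{x_0}{2M}\left[1+\Big(1-\frac{x_0}4\Big)\frac{\cosh\theta}M+o\Big(\frac1M\Big)\right].
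$$
Since $x_0<4$, for large $M$ the maximum is attained at two points $\pm\theta\ne0$. Their Neyman--Pearson regions are different and are unique up to null sets. So the optimal region for the equal mixture of these two points cannot be optimal for both. Hence $\beta(\alpha,\cE)>\max_{\bl\in\cE}\beta(\alpha,\bl)$.

\bigskip
\hfill{\large\sl APPENDIX}

We prove Lemma \ref{L1}.

{\bf 1. Local limit estimates}. The function $h(\vq,\cdot)$ is the density of the sum of $Y_{\vq}$ and an independent standard exponential variable. Its Fourier transform is
$$
\widehat h(\vq,t)=\frac1{1-it}\prod_je^{-itq_j/2}(1-itq_j)^{-1/2}.
$$
Since $q_j\le1$, we have $1+t^2q_j^2\ge(1+t^2)^{q_j^2}$. Hence, for $|\vq|^2\ge12$,
\begin{equation}\label{A1}
\begin{gathered}
|\widehat h(\vq,t)|\le(1+t^2)^{-|\vq|^2/4}\le\big(1+t^2|\vq|^2/12\big)^{-3},\\
\int|t|^k|\widehat h(\vq,t)|\,dt\le C|\vq|^{-k-1},\qquad0\le k\le4 .
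\end{gathered}
\end{equation}
These bounds justify Fourier inversion and all the differentiations below.

Taylor's formula gives $\ln\widehat h(\vp,t/N)=-t^2/4+O((|t|+|t|^3)/N)$. By (\ref{A1}) and dominated convergence, as $N\to\infty$ the function $H(v)=Nh(\vp,Nv)$ and its first two derivatives converge to those of $\pi^{-1/2}e^{-v^2}$. The convergence is uniform in $v$, $n$ and $\vp$.

So we can choose $N_0\ge7$ such that for $N\ge N_0$ we have $H(0)\ge1/2$, $H''\le-c$ on $[-1/2,1/2]$, and $H\le H(0)-c$ outside this interval. Consequently,
\begin{equation}\label{A2}
\begin{gathered}
Nh(\vp,z_*)\ge Nh(\vp,0)\ge1/2,\\
Nh(\vp,z)\le Nh(\vp,z_*)-c\,\omega^2,\qquad\omega=\min\{1,\ |z-z_*|/N\}.
\end{gathered}
\end{equation}

{\bf 2. Parts 1 and 2}. The upper bound in part 1 follows from $h\le1$ and (\ref{A1}). For $N\ge N_0$ the lower bound is contained in (\ref{A2}).

Let $N<N_0$ and $Y=Y_{\vp}$. Then $\EE Y=0$, $\EE Y^2=N^2/2$ and $\EE Y^4\le15(\EE Y^2)^2$. The H\"older and Cauchy--Schwarz inequalities give
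$$
\EE Y^2/15\le(\EE|Y|)^2=4\big(\EE[Y;Y\le0]\big)^2\le4\,\EE Y^2\,\PP(Y\le0).
$$
So $\PP(Y\le0)\ge1/60$, while $\PP(Y<-8N_0)\le1/128$ by Chebyshev's inequality. Hence $h(\vp,0)\ge e^{-8N_0}(1/60-1/128)$, which completes part 1.

The argument of $\widehat h(\vp,t)$ is
$$
\vartheta(t)=\arctan t+\frac12\sum[\arctan(tp_j)-tp_j],\qquad|\vartheta(t)|\le|t|+N^2|t|^3 .
$$
Since $h$ is real, (\ref{A1}) gives
$$
|\partial_zh(\vp,0)|=\frac1{2\pi}\left|\int t\,|\widehat h(\vp,t)|\sin\vartheta(t)\,dt\right|\le CN^{-3}.
$$
Dividing by $h(\vp,0)\ge1/(2N)$ proves part 2.

{\bf 3. Part 3}. We have
\begin{equation}\label{A3}
\frac{\partial\ln\widehat h}{\partial q_j}=-\frac{t^2q_j}{2(1-itq_j)},\qquad
\frac{\partial^2\ln\widehat h}{\partial q_j^2}=-\frac{t^2}{2(1-itq_j)^2},
\end{equation}
and the mixed derivatives vanish. Put
$$
\gamma_j=2\,\partial_{q_j}\ln h(\vp,z_*),\qquad\mathbf e=\vq-\vp,\qquad D=|\mathbf e|/N .
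$$
By (\ref{A1})--(\ref{A3}), $|\gamma_j|\le Cp_j/N^2$. This gives the required bound on $\gamma_j$, and also $|\sum\gamma_je_j|\le CD$. It remains to show that
\begin{equation}\label{A4}
2\ln\frac{h(\vq,z)}{h(\vp,z_*)}-\sum\gamma_je_j\le CD^2\ln N .
\end{equation}

Let $D>1/2$. Since $h\le1$, the left-hand side is at most $2\ln(2N)+CD$ by (\ref{A2}), and (\ref{A4}) follows.

Let $D\le1/2$, and put $h_\theta(z)=h(\vp+\theta\mathbf e,z)$ for $0\le\theta\le1$. Along this segment $N/2\le|\vp+\theta\mathbf e|\le3N/2$. By (\ref{A3}) and the Cauchy--Schwarz inequality,
$$
|\partial_\theta\ln\widehat h_\theta|\le t^2N^2D,\qquad|\partial^2_\theta\ln\widehat h_\theta|\le t^2N^2D^2 .
$$
Fourier inversion and (\ref{A1}) now give, for all $z$ and $\theta$,
$$
N|\partial_\theta h_\theta|\le CD,\qquad N^2|\partial_z\partial_\theta h_\theta|\le CD,\qquad N|\partial_\theta^2h_\theta|\le CD^2 .
$$
Write $\dot h=\partial_\theta h_\theta|_{\theta=0}$. The first two bounds imply $N|\dot h(z)-\dot h(z_*)|\le CD\omega$. By Taylor's formula in $\theta$ and (\ref{A2}),
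$$
Nh(\vq,z)\le Nh(\vp,z_*)+N\dot h(z_*)-c\,\omega^2+CD\omega+CD^2 .
$$
Maximizing over $\omega$ shows that the last three terms sum to at most $CD^2$. Dividing by $Nh(\vp,z_*)\ge1/2$, we obtain
$$
\frac{h(\vq,z)}{h(\vp,z_*)}\le1+\frac12\sum\gamma_je_j+CD^2 .
$$
The inequality $\ln y\le y-1$ now gives (\ref{A4}). \qed

\renewcommand{\refname}{\centerline{\normalfont\large REFERENCES}}
\begin{thebibliography}{99}
\bibitem{B17} {\it Burnashev M.\,V.} On Detection of Gaussian Stochastic Sequences // Problems of Information Transmission. 2017. V.~53. No.~4. arXiv:1802.07940.
\bibitem{ZP} {\it Zhang W., Poor H.\,V.} On Minimax Robust Detection of Stationary Gaussian Signals in White Gaussian Noise // IEEE Trans. Inform. Theory. 2011. V.~57. No.~6. P.~3915--3924. arXiv:1004.5479.
\bibitem{B21} {\it Burnashev M.\,V.} On Minimax Detection of Gaussian Stochastic Sequences and Gaussian Stationary Signals // Problems of Information Transmission. 2021. Cited from arXiv:2104.06355.
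\bibitem{B22} {\it Burnashev M.\,V.} On Minimax Detection of Gaussian Stochastic Sequences with Imprecisely Known Means and Covariance Matrices // Problems of Information Transmission. 2022. V.~58. No.~3. arXiv:2302.13254.
\bibitem{JN} {\it Juditsky A., Nemirovski A.} Hypothesis Testing via Affine Detectors. 2016. arXiv:1604.02576.
\bibitem{VE} {\it Vera-Sig\"uenza E., Esposito A.\,R.} Finite Sample Bounds for Composite Hypothesis Testing. 2026. arXiv:2608.28068.
\bibitem{B79} {\it Burnashev M.\,V.} On the Minimax Detection of an Inaccurately Known Signal in a White Gaussian Noise Background // Theory Probab. Appl. 1979. V.~24. No.~1.
\bibitem{Pr} {\it Pr\'ekopa A.} On Logarithmic Concave Measures and Functions // Acta Sci. Math. (Szeged). 1973. V.~34. P.~335--343.
\bibitem{Yu} {\it Yu Y.} Some Stochastic Inequalities for Weighted Sums // Bernoulli. 2011. V.~17. No.~3. arXiv:0910.0544.
\bibitem{CFM} {\it Cordero-Erausquin D., Fradelizi M., Maurey B.} The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems // J. Funct. Anal. 2004. V.~214. P.~410--427.
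\bibitem{BR} {\it Bahadur R.\,R., Ranga Rao R.} On Deviations of the Sample Mean // Ann. Math. Statist. 1960. V.~31. P.~1015--1027.
\bibitem{Pe} {\it Petrov V.\,V.} Sums of Independent Random Variables. Springer, 1975.
\bibitem{LM} {\it Laurent B., Massart P.} Adaptive Estimation of a Quadratic Functional by Model Selection // Ann. Statist. 2000. V.~28. No.~5. P.~1302--1338.
\bibitem{VP} {\it Verd\'u S., Poor H.\,V.} On Minimax Robustness: A General Approach and Applications // IEEE Trans. Inform. Theory. 1984. V.~30. No.~2. P.~328--340.
\bibitem{Wi} {\it Wiesel A.} Geodesic Convexity and Covariance Estimation // IEEE Trans. Signal Process. 2012. V.~60. No.~12. P.~6182--6189.
\end{thebibliography}

\end{document}
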